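\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[left=25mm,right=25mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\T}{^{\top}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Pord}[1]{P_{\text{ord}}^{#1}}
\newcommand{\case}[1]{\medskip\noindent\textbf{Case #1}:}

\title{Congruence Polytopes and Block-Structured Integer Hulls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We study the integer hulls of integer programs whose constraint matrices have bounded entries and bounded primal or dual treedepth.
  Examples are $n$-fold, tree-fold and multistage stochastic programs.
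  We prove that these hulls have totally dual integral descriptions whose coefficients are bounded independently of the number of variables, the right-hand side and the variable bounds.
  For primal treedepth, each inequality already follows from a bounded number of constraints.
  Consequently, multistage stochastic programs and programs with a fixed number of rows have bounded Chv\'atal rank,
  whereas the rank of $n$-fold programs can be linear.
  For congruence constraints on binarized variables we give a complete outer description over every finite abelian group and a linear-time separation algorithm.
  Modulo five, where a complete description had only been conjectured, two explicit families of inequalities suffice.
\end{abstract}

\section{Introduction}

The \emph{integer hull} of a polyhedron is the convex hull of its integer points.
Cook, Gerards, Schrijver and Tardos bounded the coefficients needed to describe it, and the number of rounds of Chv\'atal--Gomory cuts needed to reach it, in terms of the constraint matrix alone~\cite{CGST}.
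These bounds grow with the number of variables, which is also a parameter in the recent formulation of Eisenbrand and Rothvoss~\cite{ER}.
Descriptions that remain simple in every dimension are known for particular families, such as knapsacks with two different weights~\cite{Weismantel}.
For $0/1$-sets, Benchetrit et al.\ derived dimension-free rank bounds from hypotheses that include a bound on the coefficients~\cite{BFHW}.

Another such family is due to Ermel and Walter~\cite{EW}.
They \emph{binarize} each integer variable $z_i \in \{0,\dotsc,r_i\}$, writing it as the sum of the entries of a $0/1$-vector in
\begin{gather*}
  \Pord{r_i} := \{ x \in \R^{r_i} \mid 1 \geq x_1 \geq \dotsb \geq x_{r_i} \geq 0 \},
\end{gather*}
and determine the convex hull under one parity constraint.
Their proof rests on two facts.
First, a parity constraint needs only coefficients $0$ and $\pm 1$, however many variables it links~\cite{Jeroslow}.
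Second, $0/1$-polytopes that share a single variable can be glued without new inequalities.

We show that each of these facts is a special case of a general phenomenon.
A matrix has \emph{primal treedepth} at most $d$ if its columns can be arranged as the nodes of a rooted forest,
with at most $d$ nodes on each root-leaf path, such that the support of every row lies on one such path.
Its \emph{dual treedepth} is the primal treedepth of its transpose.
Blocks that are linked by few constraints, as in $n$-fold programs~\cite{DHOW}, give small dual treedepth.
Blocks that share few variables, as in stochastic programs~\cite{HS,AH}, give small primal treedepth.
The algorithmic theory of these programs~\cite{KLO,EHKKLO} is built on Graver bases, which control the edge directions of the integer hull.
We prove bounds for its facets, in which the two norms change places.
For bounded entries and bounded treedepth the situation is as follows.
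\begin{center}
  \begin{tabular}{l|cc}
     & edge directions (known) & facet normals (this article) \\ \hline
    dual treedepth & bounded $\ell_1$-norm & bounded $\ell_\infty$-norm \\
    primal treedepth & bounded $\ell_\infty$-norm & bounded $\ell_1$-norm
  \end{tabular}
\end{center}
We are not aware of earlier facet bounds for these classes that are independent of the dimension.
The closest result we know is the Minkowski--Weyl theorem of Le and R\"omer for cones that are invariant under all permutations of the coordinates~\cite{LR}.
Our constants are computable but very large, and we do not try to optimize them.

Much more can be said about the direct generalization of parity polytopes.
Let $G$ be a finite abelian group and $b \in G$.
We encode $g \in G^k$ by the vector $\chi(g) \in \{0,1\}^{[k] \times G}$ with $\chi(g)_{i,h} = 1$ if and only if $g_i = h$,
where $[k] := \{1,\dotsc,k\}$, and define the \emph{congruence polytope}
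\begin{gather*}
  P^k_{G,b} := \conv \{ \chi(g) \mid g \in G^k,\ g_1 + \dotsb + g_k = b \}.
\end{gather*}
It governs systems of congruences on binarized variables, and it also occurs in LP decoding and in phylogenetics.
Outer descriptions are known for $\Z_2$~\cite{Jeroslow}, $\Z_2 \times \Z_2$~\cite{MRV} and $\Z_3$~\cite{RH,DV}.
Rosnes and Helmling conjectured descriptions for $\Z_5$ and $\Z_7$~\cite{RH}.

\paragraph{Outline.}
Section~\ref{SecConformal} recalls the bounds on Graver bases.
Our main results are Theorem~\ref{ThmDual} in Section~\ref{SecOuter}, for dual treedepth,
and Theorem~\ref{ThmPrimal} in Section~\ref{SecGlue}, for primal treedepth.
Section~\ref{SecMixed} transfers them to mixed-integer programs.
In Section~\ref{SecCongruence} we describe $P^k_{G,b}$ for every group, and in Section~\ref{SecFive} we make the description explicit for $\Z_5$.
The separation problem is solved in Section~\ref{SecSeparation}.
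Finally, Section~\ref{SecRank} contains the consequences for the Chv\'atal rank.

\section{Conformal Decompositions}
\label{SecConformal}

All matrices and right-hand sides are integral, variable bounds are integral or infinite, and $d$ and $\Delta$ are positive integers.
By $\|A\|_\infty$ we mean the largest absolute value of an entry of $A$.
A vector $y$ \emph{conforms} to $z$ if every $y_i$ lies between $0$ and $z_i$.
We use the bounds on Graver bases in the following form.

\begin{theorem}[\cite{KLO,EHKKLO}]
  \label{ThmGraver}
  There is a computable function $\gamma$ with the following property.
  If $\|A\|_\infty \leq \Delta$, then every integer vector $z$ with $Az = 0$ is a sum of integer vectors $y$ that conform to $z$ and satisfy $Ay = 0$ and
  \begin{itemize}
  \item $\|y\|_1 \leq \gamma(d,\Delta)$ if $A$ has dual treedepth at most $d$,
  \item $\|y\|_\infty \leq \gamma(d,\Delta)$ if $A$ has primal treedepth at most $d$.
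  \end{itemize}
\end{theorem}

\begin{corollary}
  \label{CorGraver}
  If $\|B\|_\infty \leq \Delta$, then every integer vector $z$ is a sum of integer vectors $y$ such that $By$ conforms to $Bz$.
  We can require $\|y\|_1 \leq \gamma(d+1,\Delta)$ if $B$ has dual treedepth at most $d$,
  and $\|y\|_\infty \leq \gamma(d+1,\Delta)$ if $B$ has primal treedepth at most $d$.
\end{corollary}

\begin{proof}
  Appending the columns of $-I$ increases either treedepth by at most one.
  Apply Theorem~\ref{ThmGraver} to the matrix $(B,-I)$ and the vector $(z,Bz)$.
\end{proof}

Let $X \neq \emptyset$ be the set of integer points of a rational polyhedron in $\R^n$.
Every $c \in \Z^n$ that is bounded from below on $X$ gives the valid inequality
\begin{gather}
  \label{IneqTight}
  c\T x \geq \min \{ c\T x' \mid x' \in X \}.
\end{gather}
For $v \in X$, let $\Nor(v)$ be the set of those $c \in \Z^n$ for which $v$ attains this minimum.

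\begin{lemma}
  \label{LemTDI}
  Let $\mathcal{C} \subseteq \Z^n$ be finite.
  Suppose that, for every $v \in X$, every vector in $\Nor(v)$ is a sum of vectors in $\mathcal{C} \cap \Nor(v)$.
  Then Inequalities~\eqref{IneqTight} for $c \in \mathcal{C}$ form a totally dual integral description of $\conv(X)$.
\end{lemma}

\begin{proof}
  The set $\conv(X)$ is a rational polyhedron, so it is described by all Inequalities~\eqref{IneqTight}.
  Each of them is tight at some $v \in X$, and hence is a sum of Inequalities~\eqref{IneqTight} with normal vectors in $\mathcal{C} \cap \Nor(v)$.
  This sum is also an integral optimal dual solution.
\end{proof}

In the next two sections we cover $\Nor(v)$ by projections of cones that have the \emph{opposite} kind of bounded treedepth, and then apply Corollary~\ref{CorGraver} to these cones.
The auxiliary variables are the values of a dynamic program, as in~\cite{MRC}.

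\section{Outer Description}
\label{SecOuter}

Our first main result concerns blocks that are linked by constraints.

\begin{theorem}
  \label{ThmDual}
  For all $d$ and $\Delta$ there is a number $C$ with the following property.
  Let $A$ have dual treedepth at most $d$ and $\|A\|_\infty \leq \Delta$, and let
  \begin{gather*}
    X = \{ x \in \Z^n \mid Ax = b,\ l \leq x \leq u \}
  \end{gather*}
  be nonempty.
  Then Inequalities~\eqref{IneqTight} with $\|c\|_\infty \leq C$ form a totally dual integral description of $\conv(X)$.
\end{theorem}

The same holds for systems $Ax \leq b$.
Indeed, slack variables do not change the dual treedepth, and eliminating them afterwards increases $C$ by a factor of at most $1 + d\Delta$.

The natural dynamic program for $\Nor(v)$ has a constraint for every small set of blocks, so its treedepth is unbounded.
The next lemma avoids this by fixing which blocks are the cheapest ones.

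\begin{lemma}
  \label{LemDual}
  In the setting of Theorem~\ref{ThmDual}, let $v \in X$ and $\bar c \in \Nor(v)$.
  There is a system $B(c,\varphi) \geq 0$, with auxiliary variables $\varphi$, such that
  \begin{enumerate}
  \item[(i)] it has an integer solution with $c = \bar c$,
  \item[(ii)] every integer solution satisfies $c \in \Nor(v)$, and
  \item[(iii)] $\|B\|_\infty$ and the primal treedepth of $B$ are bounded in terms of $d$ and $\Delta$.
  \end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{LemDual}]
  Let $\kappa := \gamma(d,\Delta)$.
  Take the forest on the rows of $A$ and add a common root $\rho$.
  Attach each column as a leaf to the lowest row in its support, or to $\rho$ if the column is zero.
  Then every row has nonzero entries only in columns of its own subtree.

  A \emph{move at a node $t$} is a nonzero vector $y \in \Z^n$, supported on the columns in the subtree of $t$,
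  such that $\|y\|_1 \leq \kappa$ and $l \leq v + y \leq u$ hold and $Ay$ is supported on the proper ancestors of $t$.
  The moves at $\rho$ satisfy $v + y \in X$.
  By Theorem~\ref{ThmGraver}, every difference $x - v$ with $x \in X$ is a sum of such moves.
  Hence an integer vector $c$ lies in $\Nor(v)$ if and only if $c\T y \geq 0$ holds for all moves $y$ at $\rho$.

  The \emph{signature} of a move $y$ is $\sigma(y) := (Ay, \|y\|_1)$.
  Signatures add up when moves with disjoint supports are added.
  At the children of any one node, at most $K := \kappa(2\kappa\Delta+1)^d$ different signatures occur in total.
  We introduce a variable $\varphi_{t,\sigma}$ for every node $t$ and every signature $\sigma$ that occurs at $t$, and we put
  \begin{gather*}
    \bar\varphi_{t,\sigma} := \min \{ \bar c\T y \mid y \text{ is a move at $t$ with } \sigma(y) = \sigma \}.
  \end{gather*}
  Among the children $s$ of $t$ at which $\sigma$ occurs, let $L_t(\sigma)$ consist of $\kappa$ with the smallest values $\bar\varphi_{s,\sigma}$,
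  or of all of them if there are fewer than $\kappa$.
  Let $L_t := \bigcup_\sigma L_t(\sigma)$, so that $|L_t| \leq \kappa K$.
  The system consists of all constraints of the following forms whose variables exist:
  \begin{alignat}{2}
    \varphi_{j,\sigma(y)} &\leq c_j y_j &\quad& \text{for columns $j$ and moves $y$ at $j$,} \label{SysLeaf} \\
    \varphi_{t,\sigma_1 + \dotsb + \sigma_p} &\leq \varphi_{s_1,\sigma_1} + \dotsb + \varphi_{s_p,\sigma_p} && \text{for distinct } s_1,\dotsc,s_p \in L_t, \label{SysSum} \\
    \varphi_{s',\sigma} &\leq \varphi_{s,\sigma} && \text{for $s' \in L_t(\sigma)$ and children $s \notin L_t$ of $t$,} \label{SysCompare} \\
    0 &\leq \varphi_{\rho,\sigma}. && \label{SysRoot}
  \end{alignat}

  The vector $(\bar c,\bar\varphi)$ satisfies \eqref{SysLeaf} and \eqref{SysCompare} by definition, and \eqref{SysRoot} because of $\bar c \in \Nor(v)$.
  For \eqref{SysSum}, add up cheapest moves at $s_1,\dotsc,s_p$ with the given signatures.
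  The sum respects the bounds and has a signature that occurs at $t$, so it is a move at $t$.
  This proves~(i).

  For~(ii), let $(c,\varphi)$ be an integer solution.
  By \eqref{SysRoot} it suffices to show $\varphi_{t,\sigma(y)} \leq c\T y$ for every move $y$ at every node $t$.
  We use induction from the leaves, where this is \eqref{SysLeaf}.
  If $t$ is not a column, then the nonzero restrictions of $y$ to the subtrees of its children
  are moves at distinct children $s_1,\dotsc,s_p$, with $p \leq \kappa$.
  Let $\sigma_1,\dotsc,\sigma_p$ be their signatures.
  By induction, $c\T y \geq \sum_i \varphi_{s_i,\sigma_i}$.
  If $s_i \notin L_t$, then $|L_t(\sigma_i)| = \kappa$, so we can replace $s_i$ by an element of $L_t(\sigma_i)$ that differs from the other $p-1$ children.
  By \eqref{SysCompare} the sum does not increase.
  After at most $p$ replacements, \eqref{SysSum} applies and gives the claim.

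  For~(iii), the coefficients are at most $\kappa$ in absolute value.
  We store $c_j$ at the leaf $j$.
  We store $\varphi_{s,\sigma}$ at the parent $t$ of $s$ if $s \in L_t$, and at $s$ otherwise.
  Each node then stores at most $\kappa K^2 + K + 1$ variables,
  and each constraint only involves variables stored at one node and at its parent.
  Replacing every node by a path through its variables shows that the primal treedepth is at most $(d+2)(\kappa K^2 + K + 1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmDual}]
  Let $v \in X$ and $\bar c \in \Nor(v)$, and take $B$ and an integer solution $(\bar c,\bar\varphi)$ from Lemma~\ref{LemDual}.
  By~(iii) and Corollary~\ref{CorGraver}, this solution is a sum of integer vectors $(c,\varphi)$ with $B(c,\varphi) \geq 0$
  whose entries are bounded by a number $C$ that only depends on $d$ and $\Delta$.
  By~(ii), each of these vectors $c$ lies in $\Nor(v)$.
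  Now Lemma~\ref{LemTDI} applies.
\end{proof}

\section{Glueing}
\label{SecGlue}

We turn to blocks that share variables.
Equations and variable bounds can be written as inequalities without changing the primal treedepth, so we consider systems $Ax \leq b$.
For a set $R$ of rows, let $X_R$ be the set of all $x \in \Z^n$ that satisfy the inequalities in $R$.

\begin{theorem}
  \label{ThmPrimal}
  For all $d$ and $\Delta$ there is a number $C$ with the following property.
  Let $A$ have primal treedepth at most $d$ and $\|A\|_\infty \leq \Delta$, and let $X = \{ x \in \Z^n \mid Ax \leq b \}$.
  Then
  \begin{gather}
    \label{EqHelly}
    \conv(X) = \bigcap_{|R| \leq C} \conv(X_R).
  \end{gather}
  If $X \neq \emptyset$, then Inequalities~\eqref{IneqTight} with $\|c\|_1 \leq C$ form a totally dual integral description of $\conv(X)$.
\end{theorem}

For a two-stage stochastic program this means that it is enough to convexify boundedly many scenarios at a time.
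In the glueing lemma of~\cite{EW}, where a single binary variable is shared, one block at a time is enough.
For a shared general integer variable several blocks are needed, as the mixing inequalities~\cite{GP} show.

We prepare the proof with two lemmas.
Fix $v \in X$ and the forest on the columns, and put $\kappa := \gamma(d+1,\Delta)$ and $K := (2\kappa+1)^d$.
Let
\begin{gather*}
  Y_R := \{ y \in \Z^n \mid \|y\|_\infty \leq \kappa,\ v + y \in X_R \},
\end{gather*}
and write $Y$ if $R$ contains all rows.
By Corollary~\ref{CorGraver}, every difference $x - v$ with $x \in X_R$ is a sum of vectors in $Y_R$.
Therefore,
\begin{gather}
  \label{EqLocal}
  v \text{ minimizes $c$ over } X_R \iff c\T y \geq 0 \text{ for all } y \in Y_R.
\end{gather}
We denote by $y_{<t}$ the restriction of $y$ to the proper ancestors of a column $t$, and by $y_{\leq t}$ the restriction that also includes $t$.

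\begin{lemma}
  \label{LemPrimal}
  The set $\Nor(v)$ is the projection of the set of integer solutions of a system $B(c,\varphi) \geq 0$,
  where $\|B\|_\infty \leq \kappa$ and $B$ has dual treedepth at most $dK+1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{LemPrimal}]
  We use variables $\varphi_{t,y_{<t}}$ for all columns $t$ and all $y \in Y$, and the constraints
  \begin{align}
    \varphi_{t,y_{<t}} &\leq c_t y_t + \sum_{s \text{ child of } t} \varphi_{s,y_{\leq t}} \qquad \text{for all columns $t$ and all $y \in Y$,} \label{SysStep} \\
    0 &\leq \sum_{s \text{ root}} \varphi_{s,\emptyset}. \label{SysTop}
  \end{align}
  For fixed $y \in Y$, the sum of these constraints is $c\T y \geq 0$.
  Thus every integer solution has $c \in \Nor(v)$.

  Conversely, let $c \in \Nor(v)$.
  Define $\varphi_{t,\alpha}$ as the minimum of $\sum_j c_j y_j$, with $j$ ranging over the subtree of $t$, among all $y \in Y$ with $y_{<t} = \alpha$.
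  If $y,y' \in Y$ satisfy $y_{<s} = y'_{<s}$, then replacing $y$ by $y'$ on the subtree of $s$ gives another element of $Y$.
  Hence the minima on the right-hand side of \eqref{SysStep} are attained simultaneously, and so are those in \eqref{SysTop}.
  Together with \eqref{EqLocal} this shows that all constraints hold.

  There are at most $K$ different constraints \eqref{SysStep} for each $t$.
  Every variable appears only in the constraints of one column and of its parent, where \eqref{SysTop} serves as the parent of the roots.
  This gives the bound on the dual treedepth.
\end{proof}

The second lemma uses a standard pruning argument for bounded treedepth.

\begin{lemma}
  \label{LemPrune}
  If $c \in \Nor(v)$ has at most $p$ nonzero entries, then $v$ minimizes $c$ over $X_R$ for some set $R$ of at most $pdK^d$ rows.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{LemPrune}]
  We consider the system $A(v+y) \leq b$ over $y \in \{-\kappa,\dotsc,\kappa\}^n$.
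  Let $S_t$ be the set of rows whose support meets the subtree of $t$.
  A subset of $S_t$ \emph{blocks} an assignment $\alpha$ of values to $y_{\leq t}$ if no extension of $\alpha$ to the subtree of $t$ satisfies its rows.

  We claim that some set $R_t \subseteq S_t$ of at most $K^h$ rows blocks the same assignments as $S_t$,
  where $h$ is the largest number of nodes on a path from $t$ down to a leaf.
  There are at most $K$ assignments.
  If $S_t$ blocks $\alpha$, then either $\alpha$ violates a row whose lowest column is $t$,
  or there is a child $s$ of $t$ such that $S_s$ blocks every extension of $\alpha$ by a value of $y_s$.
  We put that row, respectively the set $R_s$, into $R_t$.
  The claim follows by induction on $h$.

  Let $U$ consist of the support of $c$ and all its ancestors, and let $R := \bigcup_{t \in U} R_t$.
  Consider any $y \in Y_R$.
  For $t \in U$, the assignment $y_{\leq t}$ is not blocked by $S_t$.
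  So $y$ satisfies all rows whose lowest column is in $U$,
  and for each child $s \notin U$ of a node in $U$ we can change $y$ on the subtree of $s$ so as to satisfy $S_s$.
  On trees that do not meet $U$ we replace $y$ by $0$.
  The result lies in $Y$ and agrees with $y$ on $U$.
  Hence $c\T y \geq 0$, and \eqref{EqLocal} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmPrimal}]
  Suppose $X \neq \emptyset$.
  By Lemma~\ref{LemPrimal} and Corollary~\ref{CorGraver}, every vector in $\Nor(v)$ is a sum of vectors $c \in \Nor(v)$ with $\|c\|_1 \leq p := \gamma(dK+2,\kappa)$.
  Lemma~\ref{LemTDI} gives the description.
  By Lemma~\ref{LemPrune}, each of its inequalities is valid for some $X_R$ with $|R| \leq pdK^d$, which proves \eqref{EqHelly}.

  If $X = \emptyset$, take a minimal subsystem without integer solutions and remove one of its rows $a\T x \leq \beta$.
  Over the integer solutions of the remaining rows, $a\T x$ attains a minimum greater than $\beta$.
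  Since $a$ has at most $d$ nonzero entries, Lemma~\ref{LemPrune} shows that at most $d^2K^d$ of these rows give the same minimum.
  Together with the removed row they form a set $R$ with $X_R = \emptyset$.
\end{proof}

\paragraph{Treewidth.}
In neither theorem can treedepth be replaced by treewidth or pathwidth.
For even $n$, consider $x \in \{0,1,2\}^n$ and $z \in \{0,1\}$ with $x_1, x_n \leq 2(1-z)$ and
\begin{gather*}
  |x_{i+1} - 2x_i| \leq 4z \quad\text{for odd } i < n, \qquad |x_{i+1} - 2x_i| \leq 4(1-z) \quad\text{for even } i < n.
\end{gather*}
The feasible $x$ are the sums of distinct vectors $e_i + 2e_{i+1}$, with all $i$ odd if $z=0$ and all $i$ even if $z=1$.
So the affine hull is the hyperplane $\sum_i (-2)^{n-i} x_i = 0$, and every integral description has exponential coefficients.
The same is true if each $i$ gets its own copy $z_i$ of $z$, with $z_i = z_{i+1}$.
The constraint matrix is then a band matrix.

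\section{Continuous Variables}
\label{SecMixed}

Mixed-integer programs of bounded treedepth have vertices with bounded denominators, as observed in~\cite{BKO}.
This reduces them to the previous results.

\begin{corollary}
  After increasing $C$, Theorems~\ref{ThmDual} and~\ref{ThmPrimal}, without the claims of total dual integrality,
  remain true if only some of the variables are required to be integral.
\end{corollary}

\begin{proof}
  Let $M$ be a nonsingular square submatrix of $A$.
  By Theorem~\ref{ThmGraver}, the kernel of $(M,-e_i)$ is spanned by an integer vector with entries of absolute value at most $\gamma(d+1,\Delta)$.
  Hence $DM^{-1}$ is integral for $D := \gamma(d+1,\Delta)!$.
  Once the integer variables are fixed, every minimal face of the remaining polyhedron thus contains a point with coordinates in $\frac1D\Z$,
  and the polyhedron is the convex hull of its points of this kind.
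  So the convex hull does not change if we require $Dx_j \in \Z$ for all continuous variables $x_j$, and the same holds for every subsystem.
  Rescaling yields a pure integer system with the same treedepth and with entries bounded by $D\Delta$.
\end{proof}

\section{Congruence Polytopes}
\label{SecCongruence}

Let $G$ be an abelian group of order $q \geq 2$.
Every point $\mu \in P^k_{G,b}$ satisfies the \emph{simplex constraints}, which say that each block $\mu_i = (\mu_{i,h})_{h \in G}$ is a probability distribution.
We write $\mu_i(f) := \sum_h f(h)\mu_{i,h}$ for $f : G \to \R$.

A system of congruences on variables $z_i \in \{0,\dotsc,r_i\}$ is an equation $\sum_i z_i \omega_i = b$ with $\omega_i$ in a suitable group $G$.
For $x^{(i)} \in \Pord{r_i}$, put $x^{(i)}_0 := 1$ and $x^{(i)}_{r_i+1} := 0$, and define
\begin{gather}
  \label{EqBinarization}
  \mu_{i,h} := \sum_{j \,:\, j\omega_i = h} \big( x^{(i)}_j - x^{(i)}_{j+1} \big).
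\end{gather}
Then $x$ is a convex combination of binarized solutions if and only if $\mu \in P^k_{G,b}$.
To see the nontrivial direction, view $x^{(i)}_j - x^{(i)}_{j+1}$ as the probability of $z_i = j$.
Draw a solution $g$ with marginals $\mu$, and then draw each $z_i$ conditioned on $z_i\omega_i = g_i$.
Hence it suffices to describe $P^k_{G,b}$.
We may also assume that $k$ is large, since fixing blocks to $0$ defines a face.

Theorem~\ref{ThmDual} already bounds the coefficients in terms of $G$.
The next theorem shows that, in all but $q-1$ blocks, they are translates of a single subadditive function,
the kind of function that describes Gomory's group polyhedra~\cite{Gomory}.
For $e \in G$, let $M_{G,e}$ be the polytope of all tuples $(\pi,f_1,\dotsc,f_{q-1})$ of functions $G \to [0,1]$ that vanish at $0$ and satisfy
\begin{alignat}{2}
  \pi(h) + \pi(h') &\geq \pi(h+h') &\quad& \text{for all } h,h' \in G, \label{MasterSub} \\
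  \sum_{j=1}^{q-1} f_j(h_j) + \pi\Big(e - \sum_{j=1}^{q-1} h_j\Big) &\geq 1 && \text{for all } h_1,\dotsc,h_{q-1} \in G. \label{MasterValid}
\end{alignat}
This polytope does not depend on $k$.

\begin{theorem}
  \label{ThmCongruence}
  For $k > q$, the polytope $P^k_{G,b}$ is described by the simplex constraints and the inequalities
  \begin{gather}
    \label{IneqCongruence}
    \sum_{j=1}^{q-1} \mu_{i_j}\big(f_j(\cdot - a_{i_j})\big) + \sum_{i \notin \{i_1,\dotsc,i_{q-1}\}} \mu_i\big(\pi(\cdot - a_i)\big) \geq 1
  \end{gather}
  for all $a \in G^k$, all distinct $i_1,\dotsc,i_{q-1} \in [k]$, and all vertices $(\pi,f_1,\dotsc,f_{q-1})$ of $M_{G,e}$, where $e = b - \sum_i a_i$.
\end{theorem}

We first bring facets into a normal form.
A \emph{translation} replaces every $g_i$ by $g_i - a_i$, and $b$ by $b - \sum_i a_i$.
Given functions $f_i$, the \emph{cost} of $g \in G^k$ is $\sum_i f_i(g_i)$.
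Let $w(h)$ be the least cost of a tuple with sum $h$, and let $w_i(h)$ be the least cost of such a tuple with $g_i = 0$.

\begin{lemma}
  \label{LemNormal}
  For $k \geq 3$, the polytope $P^k_{G,b}$ has dimension $k(q-1)$.
  After a translation, every facet that is not induced by a nonnegativity constraint is induced by an inequality $\sum_i \mu_i(f_i) \geq 1$ with $f_i \geq 0$, $f_i(0) = 0$ and
  \begin{gather}
    \label{EqNormal}
    f_i(h) = 1 - w_i(b-h) \qquad \text{for all $i \in [k]$ and $h \in G$.}
  \end{gather}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{LemNormal}]
  Suppose that the cost is constant on all solutions.
  A third block can complete any values of two blocks $i \neq j$, so $f_i(g+h) - f_i(g) = f_j(g'+h) - f_j(g')$ holds for all $g,g',h \in G$.
  Summing over $g'$ shows that $f_i$ is constant.
  This gives the dimension.

  Now consider a facet as in the lemma.
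  By translating and adding constants we can write it as $\sum_i \mu_i(f_i) \geq \beta$ with $f_i \geq 0$ and $f_i(0) = 0$.
  It is not contained in the proper face $\mu_{i,h} = 0$, so some tight solution has $g_i = h$.
  This means $f_i(h) + w_i(b-h) = \beta$.
  Not all $f_i$ vanish, so $\beta > 0$, and we scale to $\beta = 1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmCongruence}]
  Inequalities~\eqref{IneqCongruence} are valid by \eqref{MasterSub} and \eqref{MasterValid}.
  For completeness, take a facet in the form of Lemma~\ref{LemNormal}.
  Perturb the costs by adding small positive numbers to all $f_i(h)$ with $h \neq 0$, such that no two tuples have equal cost and all strict comparisons are preserved.
  For $h \in G$, let $g^h$ be the tuple with sum $h$ of least perturbed cost.
  Let $E$ be the set of blocks in which at least one of the tuples $g^h$ is nonzero.

  We show $|E| \leq q-1$ by a forest argument as in Bondy's theorem~\cite{Bondy}.
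  For $i \in E$, choose the cheapest $g^h$ with $g^h_i \neq 0$, and let $h' := h - g^h_i$.
  Setting entry $i$ of $g^h$ to zero gives a cheaper tuple with sum $h'$.
  So $g^{h'}$ is cheaper than $g^h$, and hence $g^{h'}_i = 0$.
  Inserting $g^h_i$ into $g^{h'}$ gives a tuple with sum $h$ that costs at most as much as $g^h$, and therefore equals $g^h$.
  Thus $g^h$ and $g^{h'}$ differ exactly in block $i$, and we join $h$ and $h'$ by an edge.
  The resulting $|E|$ edges on the node set $G$ contain no cycle, because along a cycle some block would change exactly once.

  For $i \notin E$ we have $w_i = w$, so \eqref{EqNormal} gives $f_i = \pi$ for $\pi(h) := 1 - w(b-h)$.
  Inserting $h'$ into such a block of $g^{b-h-h'}$ shows $w(b-h) \leq w(b-h-h') + \pi(h')$, which is \eqref{MasterSub}.
  Enlarge $E$ to exactly $q-1$ blocks.
  Then \eqref{MasterValid} with $e = b$ says that the inequality holds for the solutions supported on $E$ and one further block.
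  By \eqref{EqNormal}, all values lie in $[0,1]$.
  So $(\pi,(f_i)_{i \in E})$ lies in $M_{G,b}$, and the inequality is a convex combination of Inequalities~\eqref{IneqCongruence}.
\end{proof}

\paragraph{Exceptional Blocks.}
The functions $f_j$ cannot be dispensed with.
Rosnes and Helmling already needed an additional kind of inequality for $\Z_7$~\cite{RH}, and we claim no novelty for the following example.
Let $G = \Z_7$, $b = 0$, $k \geq 3$ and $D = \{1,2,4\}$.
The inequality
\begin{gather*}
  \sum_{h \in D} (\mu_{1,h} - \mu_{2,-h}) + \sum_{i \geq 3} (1 - \mu_{i,0}) \geq 0
\end{gather*}
is valid.
Suppose that $\sum_i f_i(g_i) = 0$ holds for all tight solutions, where we normalize $f_i(0) = 0$ for $i \neq 2$.
Then $f_2(-h) = -f_1(h)$ for all $h$, and $f_i(h-h') = f_1(h) - f_1(h')$ for $i \geq 3$, $h \in D$ and $h' \notin D$.
Every nonzero element is such a difference in two ways.
With $f := f_1$, the differences $1$, $2$ and $4$ give $f(3) = f(4)-f(1)$, $f(6) = f(1)-f(2)$ and $f(5) = f(2)-f(4)$.
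The differences $3$ and $6$ then give $2f(1)+f(4) = 3f(2)$ and $f(1)+2f(2) = 3f(4)$.
So $f$ is a multiple of the indicator function of $D$, and the inequality induces a facet.
Even up to constants, its first block is not a translate of its third.

\section{Modulus Five}
\label{SecFive}

For $\Z_5$ there are no exceptional blocks.
We define two functions by their values at $0,1,2,3,4$:
\begin{gather*}
  \pi_4 := (0,1,2,3,4) \qquad\text{and}\qquad \pi_3 := (0,2,4,6,3).
\end{gather*}
Both are subadditive.
Indeed, $\pi_4(h)$ is the least number of summands $+1$ that add up to $h$,
and $\pi_3(h)$ is the least cost of writing $h$ with summands $+1$ of cost $2$ and summands $-1$ of cost $3$.

\begin{theorem}
  \label{ThmFive}
  For $k \geq 3$, the polytope $P^k_{\Z_5,b}$ is described by the simplex constraints and the inequalities
  \begin{gather}
    \label{IneqFive}
    \sum_{i=1}^k \sum_{h \in \Z_5} \pi_e\big(\lambda(h - a_i)\big)\, \mu_{i,h} \geq \pi_e(e)
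  \end{gather}
  for all $e \in \{3,4\}$, $\lambda \in \Z_5 \setminus \{0\}$ and $a \in \Z_5^k$ with $\lambda(b - \sum_i a_i) = e$.
\end{theorem}

\begin{proof}
  Validity follows from subadditivity.
  The family \eqref{IneqFive} is invariant under translations and under multiplication of all blocks by a unit, so we use these operations freely.
  We represent $\Z_5$ by $0,\dotsc,4$ and call the multiset of nonzero entries of a tuple its \emph{pattern}.
  Let $\lambda = 1$ and $a = 0$.
  The inequality with $e=4$ is tight for all tuples whose integer sum is $4$.
  The one with $e=3$ is tight for the patterns
  \begin{gather}
    \label{EqPatterns}
    \{3\},\quad \{1,2\},\quad \{1,1,1\},\quad \{4,4\}.
  \end{gather}

  Take a facet in the form of Lemma~\ref{LemNormal}.
  It suffices to find one inequality \eqref{IneqFive} that is tight for all its tight solutions.
  Let $Z_i := \{ h \mid f_i(h) = 0 \}$.
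  By \eqref{EqNormal},
  \begin{gather}
    \label{EqMax}
    f_i(h) \leq 1, \quad\text{with equality if and only if}\quad b - h \in \sum_{j \neq i} Z_j.
  \end{gather}
  Since $b \notin \sum_i Z_i$, the Cauchy--Davenport theorem gives $\zeta := \sum_i (|Z_i|-1) \leq 3$.

  \case{1} $\zeta = 0$.
  We may assume $b = 4$.
  Nonzero entries have positive cost, so no nonempty part of a tight pattern has sum zero.
  This leaves the patterns $\{4\}$, $\{1,3\}$, $\{2,2\}$, $\{1,1,2\}$, $\{1,1,1,1\}$ and $\{3,3,3\}$.
  All but the last have integer sum $4$, so suppose that the last one occurs.
  Then $f_j(3) < \frac12$ holds for two blocks $j$.
  The solutions with pattern $\{1,3\}$ now force $f_i(1) > \frac12$ for every $i$, and no tight pattern contains two $1$'s.
  Multiplication by $2$ turns the remaining patterns into \eqref{EqPatterns}.

  \case{2} The sets $Z_i$ are not arithmetic progressions with a common difference.
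  Every subset of $\Z_5$ with two or three elements is a progression with difference $1$ or $2$, and those with one or four elements are both.
  Since $\sum_i Z_i \neq \Z_5$, we may therefore assume $Z_1 = \{0,1\}$, $Z_2 = \{0,2\}$, $Z_i = \{0\}$ for $i \geq 3$, and $b = 4$.
  By \eqref{EqMax}, every nonzero entry in a block $i \geq 3$ costs $1$, while $f_1(3)$ and $f_2(1)$ are positive.
  Thus a tight solution has $g_1 = 3$ if and only if it has $g_2 = 1$, and the facet satisfies $\mu_{1,3} = \mu_{2,1}$.
  As $f_3$ is not constant, this equation is independent of the facet's equation and the simplex equations, a contradiction.

  \medskip
  In the remaining cases we may assume $Z_i = \{0,\dotsc,\zeta_i\}$ and $1 \leq \zeta < b \leq 4$.
  The reflection $g_i \mapsto \zeta_i - g_i$ replaces $b$ by $\zeta - b$, so it is enough to treat $b = 4$ and $(\zeta,b) = (1,3)$.

  \case{3} $b = 4$.
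  We show that every tight solution $g$ has integer sum $4$.
  If one entry costs $1$, then all others lie in their sets $Z_i$, so the sum is at most $7$ and hence equals $4$.
  Otherwise \eqref{EqMax} gives $g_i \leq \zeta_i + 3 - \zeta$ for all $i$.
  Suppose that the sum is at least $9$.
  This is impossible for $\zeta = 3$.
  For $\zeta = 2$, at least seven blocks have $g_i = \zeta_i + 1$.
  Keeping two of them and setting all other blocks to $\zeta_i$ gives a cheaper solution.
  For $\zeta = 1$, say $\zeta_1 = 1$, the entries $g_2,\dotsc,g_k$ are at most $2$ and add up to at least $6$.
  A proper part of the nonzero ones adds up to $3$ or $4$, and block $1$ completes it to a solution at no cost.
  In both situations we obtain a solution of cost less than $1$, a contradiction.

  \case{4} $Z_1 = \{0,1\}$, $Z_i = \{0\}$ for $i \geq 2$, and $b = 3$.
  By \eqref{EqMax}, the entries $2$ and $3$ cost $1$ in every block $i \geq 2$.
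  Consider the pattern of $(g_2,\dotsc,g_k)$ for a tight solution $g$.
  If it has more than one element, then it consists of $1$'s and $4$'s, and it cannot contain both since they cancel.
  Two equal entries are already completed by block $1$ at no cost.
  So this pattern is empty, a singleton, $\{1,1\}$ or $\{4,4\}$.
  In each case the pattern of $g$ appears in \eqref{EqPatterns}.
\end{proof}

\section{Separation}
\label{SecSeparation}

Theorem~\ref{ThmCongruence} reduces separation to a constant number of shortest path problems.

\begin{theorem}
  Let $G$ be fixed, and let $\hat\mu$ satisfy the simplex constraints.
  With $O(k)$ arithmetic operations one can either confirm $\hat\mu \in P^k_{G,b}$ or find a valid inequality that $\hat\mu$ violates.
\end{theorem}

\begin{proof}
  Add blocks fixed to $0$ until $k > q$.
  The polytopes $M_{G,e}$ have a constant number of vertices in total.
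  For each of them we minimize the left-hand side of \eqref{IneqCongruence} over $a$ and $i_1,\dotsc,i_{q-1}$.
  We use the acyclic digraph with nodes $(i,J,h)$, where $0 \leq i \leq k$, $J \subseteq [q-1]$ and $h \in G$.
  For each $a_i \in G$, the node $(i-1,J,h)$ has an arc to $(i,J,h+a_i)$ of length $\hat\mu_i(\pi(\cdot - a_i))$.
  For each $j \in [q-1] \setminus J$ it also has an arc to $(i,J \cup \{j\},h+a_i)$ of length $\hat\mu_i(f_j(\cdot - a_i))$.
  The minimum is the length of a shortest path from $(0,\emptyset,0)$ to $(k,[q-1],b-e)$, and the digraph has $O(k)$ arcs.
\end{proof}

By \eqref{EqBinarization}, any fixed number of congruences with fixed moduli on binarized variables can thus be separated in time $O(r_1 + \dotsb + r_k)$.

\section{Chv\'atal Rank of the Relaxation}
\label{SecRank}

The \emph{Chv\'atal closure} of a rational polyhedron $P$ arises by adding $c\T x \geq \lceil \beta \rceil$ for all valid inequalities $c\T x \geq \beta$ with integral $c$.
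Let $P^{(r)}$ be the result of $r$ such rounds.
The \emph{Chv\'atal rank} is the least $r$ for which $P^{(r)}$ is the integer hull.
We need two facts.
For every matrix $B$, the rank of $\{ y \mid By \leq b' \}$ is bounded independently of $b'$ (\cite{CGST}, see Theorem~23.4 in~\cite{Schrijver}).
And directly from the definition, $S(P) \subseteq Q$ implies $S(P^{(r)}) \subseteq Q^{(r)}$ for every integral linear map $S$.

\begin{theorem}
  \label{ThmRank}
  Let $\|A\|_\infty \leq \Delta$.
  The Chv\'atal rank of $P$ is bounded in terms of $d$ and $\Delta$ in each of the following cases.
  \begin{enumerate}
  \item[(a)] $P = \{ x \mid Ax \leq b \}$, and $A$ has primal treedepth at most $d$.
  \item[(b)] $P = \{ x \mid Ax = b,\ l \leq x \leq u,\ \sum_{j \in J} x_j = 1 \text{ for all } J \in \mathcal{J} \}$,
    where $A$ has at most $d$ rows and $\mathcal{J}$ is a possibly empty family of disjoint sets of variables with bounds $0$ and $1$.
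  \end{enumerate}
\end{theorem}

\begin{proof}
  In case~(a), each subsystem in \eqref{EqHelly} involves at most $Cd$ variables.
  On these variables its matrix belongs to a finite list that only depends on $d$ and $\Delta$.
  So one bounded number $r$ satisfies $P^{(r)} \subseteq \conv(X_R)$ for all $R$ in \eqref{EqHelly}.

  In case~(b) we may assume $P \neq \emptyset$.
  The system has dual treedepth at most $d+1$.
  By Theorem~\ref{ThmDual} it suffices to derive each valid inequality $c\T x \geq \beta$ with $\|c\|_\infty \leq C$ in a bounded number of rounds.
  If there is no integer point, we take $0 \geq 1$.
  Define the \emph{type} of a variable $x_j$ as the pair of $c_j$ and the $j$-th column of $A$.
  If $j$ lies in no set of $\mathcal{J}$, its \emph{class} is its type.
  If $j \in J \in \mathcal{J}$, its class is the pair $(\tau,\Theta)$ of its type $\tau$ and the set $\Theta$ of all types in $J$.
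  The number of possible classes is bounded.

  Let $y = Sx$ list the sums of the variables in each class.
  Both $Ax$ and $c\T x$ are linear functions of $y$.
  Let $Q$ be defined by the equations $Ax = b$ written in terms of $y$, by the summed variable bounds,
  and by the equations $\sum_{\tau \in \Theta} y_{(\tau,\Theta)} = n_\Theta$, where $n_\Theta$ counts the sets in $\mathcal{J}$ with type set $\Theta$.
  Then $S(P) \subseteq Q$.
  Moreover, every integer point $y \in Q$ is the image of an integer point of $P$.
  Indeed, outside of $\mathcal{J}$ we distribute each class sum within the bounds,
  and we let exactly $y_{(\tau,\Theta)}$ of the sets with type set $\Theta$ select a variable of type $\tau$.
  Hence our inequality is valid for the integer hull of $Q$.
  The constraint matrix of $Q$ belongs to a finite list, so the inequality is valid for $Q^{(r)}$, and thus for $P^{(r)}$, with $r$ bounded.
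\end{proof}

Slack variables do not affect the rank.
In particular, the rank of a knapsack polytope is bounded in terms of its largest weight, for any capacity and any number of items.

One might expect Theorem~\ref{ThmRank} to hold for all matrices of bounded dual treedepth.
Parity polytopes show that it does not.
Let $Q_3 := \conv\{(0,0,0),(1,1,0),(1,0,1),(0,1,1)\}$, which is described by four inequalities with coefficients $\pm1$.

\begin{theorem}
  \label{ThmLower}
  The polytope
  \begin{gather*}
    P = \Big\{ (x^{(1)},\dotsc,x^{(k)},z) \in Q_3^k \times \R \;\Big|\; \sum_{i=1}^k \sum_{j=1}^3 x^{(i)}_j - 2z = 1 \Big\},
  \end{gather*}
  whose system has dual treedepth at most $5$, has Chv\'atal rank greater than $k/4$.
\end{theorem}

\begin{proof}
  The integer points of $Q_3$ are its vertices, so $P$ has no integer point.
  Let $o := (\frac12,\frac12,\frac12)$.
  Let $W_p$ be the set of points of $P$ in which at least $p$ blocks equal $o$ and all other blocks are vertices of $Q_3$.
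  Following the method of~\cite{CCH}, we show $W_{4r} \subseteq P^{(r)}$ by induction on $r$.
  This gives $P^{(r)} \neq \emptyset$ for $4r \leq k$.

  The case $r=0$ is clear.
  Let $x \in W_{4r+4}$, and let $\psi$ be a linear function with integer coefficients such that $\psi \geq \beta$ holds on $P^{(r)}$.
  Eliminating $z$ gives $\psi = a_0 + \sum_i a_i\T x^{(i)}$, where the coefficients either all lie in $\Z$ or all lie in $\frac12 + \Z$.
  Thus $a_i \neq 0$ implies $\|a_i\|_2^2 \geq \frac34$.
  The four numbers $a_i\T(v - o)$, for the vertices $v$ of $Q_3$, have sum $0$ and sum of squares $\|a_i\|_2^2$.
  If the smallest of them is $-t$, then the sum of squares is at most $12t^2$.
  So moving a block with $a_i \neq 0$ from $o$ to the best vertex decreases $\psi$ by at least $\frac14$.

  If $x$ has four such blocks, then moving them gives a point of $W_{4r}$, and we obtain $\psi(x) \geq \beta + 1$.
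  Otherwise some $a_i$ is zero, so all coefficients are integers.
  Moving the at most three such blocks gives a point $x' \in W_{4r}$ with $\psi(x') \in \Z$ and $\psi(x) \geq \psi(x') \geq \beta$.
  In both cases $\psi(x) \geq \lceil \beta \rceil$.
\end{proof}

\paragraph{Implications for Binarization.}
Consider $d$ congruences modulo $N$ on binarized variables, each modeled by an equation with one auxiliary integer variable.
Passing to the differences $x^{(i)}_j - x^{(i)}_{j+1}$ is an integral change of variables with an integral inverse.
So is the shift of the auxiliary variables that reduces all other coefficients modulo $N$.
By Theorem~\ref{ThmRank}(b), the rank of this model is bounded in terms of $d$ and $N$, whatever the number and the ranges of the variables.

Binarization can also remove the obstruction of Theorem~\ref{ThmLower}.
If each block is represented by one binary variable per feasible point, then Theorem~\ref{ThmRank}(b) applies, and the rank drops from linear to constant.
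The same reformulation gives bounded rank for every program with boundedly many linking rows whose blocks are finite and contribute bounded amounts to these rows.
Binarization may therefore leave the LP bound unchanged, as in the experiments of~\cite{EW},
and still reduce the required number of rounds of cutting planes by an arbitrarily large factor.

\end{document}
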